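# The Generalized Bouncy Particle Sampler Needs $d^2$ Bounces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized bouncy particle sampler (GBPS) of Wu and Robert randomizes its bounces to destroy a conservation law that traps the bouncy particle sampler on isotropic Gaussians. We ask how fast that law is destroyed. In high dimension it survives as an adiabatic invariant, on every well-conditioned log-concave target. The chain of bounces is reversible, and its spectral gap is of exact order $d^{-2}$, a factor $d$ below that of random walk Metropolis. Under further regularity we find the sharp constant, the slow eigenfunctions and an Ornstein–Uhlenbeck limit.

## 1 Introduction

Piecewise deterministic samplers move along straight lines and change velocity at random events. The bouncy particle sampler (BPS) [2, 3] reflects its velocity in the level sets of the target. On an isotropic Gaussian, the distance from the current line to the mode is then conserved, so BPS needs refreshment events, whose rate must be tuned. Wu and Robert [1] proposed to flip the normal component of the velocity and to redraw the tangential component. They established invariance of the target, and gave a geometric condition for uniqueness of the invariant law.

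The cost of related samplers in dimension $d$ is well studied. On well-conditioned log-concave targets, hypocoercivity [4, 5] shows that tuned BPS relaxes within $O(d)$ events, and tuned random walk Metropolis has a gap of order $1/d$ [6]. On the standard Gaussian, the log-density has an Ornstein–Uhlenbeck limit on the scale of $d$ events, both for BPS [7] and for forward event-chain Monte Carlo [8, 9]. Without refreshment, BPS follows level sets in a low-temperature limit [10]. For GBPS we know of no bound in terms of $d$. It is remarked in [8] that redrawing the whole tangential component causes random-walk behaviour. Since flights have length of order one, that effect alone suggests a cost of $d$ events.

We show that the cost is $d^2$ events. The reason is that the potential energy minus the normal kinetic energy is exactly conserved at a bounce and almost conserved during a flight. Our matching upper and lower bounds assume only bounds on the Hessian, with no symmetry or product structure.

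Three earlier ideas enter the proofs. Reversibility of a collision chain is familiar from stochastic billiards [11]. Testing against solutions of a divergence equation comes from variational hypocoercivity [5, 12]. Deducing spectral convergence from compactness and convergence of Dirichlet forms is the scheme of [13].

Section 2 defines the chain of bounces. Section 3 gives the main results and their consequences for estimation. Section 4 has three examples and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Generalized Bouncy Particle Sampler

Let $\pi\propto\exp(-U)$ on $\mathbb R^d$, let $H=\nabla^2U$, and let $\psi_d$ be the standard Gaussian law.

**Assumption 1.** $U$ is smooth, $\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id}$, and $\min U=U(0)=0$.

The normalization is harmless, since dilating space only changes the clock. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise, and $d\ge d_0(\kappa)$. For $x\ne0$ and a velocity $v$, write
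$$\gamma=|\nabla U|,\quad n=\nabla U/\gamma,\quad a=v\cdot n,\quad w=v-an,\quad r=a\gamma,\quad e=a^2/2 .$$
GBPS has three ingredients.

1. **Flight:** $x$ moves with constant velocity $v$.
2. **Events:** these occur at rate $r_+$.
3. **Bounce:** $v$ becomes $-an+w'$, where $w'$ is a fresh standard Gaussian vector of $n^\perp$.

The law $\mu=\pi\otimes\psi_d$ is invariant [1].

### 2.1 The bounce chain

The values $z_k=(x_k,e_k)$ at successive events form a Markov chain, with transition operator $P$. Define
$$\Lambda=\mathbb E_\mu r_+,\qquad \omega=\Lambda^{-1}r_+\,\mu,\qquad \nu=\pi\otimes\mathrm{Exp}(1),\qquad \beta=\frac{\gamma}{\mathbb E_\pi\gamma}\,\nu .$$
We use two descriptions of $\omega$. First, $(x,e)$ has law $\beta$, and given $(x,e)$ the vector $w$ is standard Gaussian in $n^\perp$. We write $\mathbb E_w$ for this conditional expectation.

Second, write $x=y+tv$, where $y$ minimizes $U$ along the line. Call $\ell=(y,v)$ the *line*, $y$ its *bottom*, and $E=U(x)-W$ the *height*, where $W=U(y)$. Since $r\,dt=dE$, under $\omega$ the height is $\mathrm{Exp}(1)$ and independent of $\ell$. Assumption 1 gives
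$$2U\le\gamma^2\le2\kappa U,\qquad \frac{r^2}{2\kappa|v|^2}\le E\le\frac{r^2}{2|v|^2}.\tag{1}$$

A dot denotes $d/dE=r^{-1}v\cdot\nabla_x$ along the half-line $\{r>0\}$. Then
$$\dot U=1,\qquad \dot e=\frac{w\cdot Hv}{\gamma^2},\qquad (|w|^2/2)^{\textstyle\cdot}=-\dot e.\tag{2}$$
If $g$ vanishes at the bottom, integration by parts gives the following identity and Hardy inequality, whenever $\dot g$ has the required integrability:
$$\mathbb E_\omega[\dot g-g\mid\ell]=0,\qquad \|g\|_{L^p(\omega)}\le p\,\|\dot g\|_{L^p(\omega)}\quad(1\le p<\infty).\tag{3}$$

For $h\in L^2(\beta)$ put
$$\mathcal E(h)=\langle h,(1-P)h\rangle_\beta,\qquad \mathcal D(h)=\mathbb E_\omega\operatorname{Var}(h\mid\ell).$$
Let $\mathrm{Gap}$ be one minus the norm of $P$ on the centred functions of $L^2(\beta)$.

### 2.2 Standard estimates

By the Bakry–Émery criterion [14], $\pi$ satisfies the Poincaré and log-Sobolev inequalities with the constants of $\psi_d$. Hence Lipschitz functions, such as $\gamma$ and $\sqrt U$, have dimension-free Gaussian concentration.

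Let $\operatorname{div}_\pi\xi=\operatorname{div}\xi-\nabla U\cdot\xi$ and $\mathcal L=\operatorname{div}_\pi\nabla$. Matrices carry the Frobenius norm. Bochner's identity $\mathbb E_\pi(\operatorname{div}_\pi\xi)^2=\mathbb E_\pi[\xi\cdot H\xi+\operatorname{tr}((\nabla\xi)^2)]$ gives, in $L^2(\pi)$,
$$\|\operatorname{div}_\pi\xi\|^2\le\kappa\|\xi\|^2+\|\nabla\xi\|^2,\qquad \|\nabla u\|^2+\|\nabla^2u\|^2\le\|\mathcal Lu\|^2.\tag{4}$$
We have $\mathbb E_\pi\gamma^2=\mathbb E_\pi\Delta U\in[d,\kappa d]$. Therefore $\Lambda\asymp\sqrt d$, and (4) gives $\|\mathcal LU\|^2=\|\Delta U-\gamma^2\|^2\le Cd$. Set
$$s^2=\operatorname{Var}_\pi U,\qquad Y=(U-\mathbb E_\pi U)/s .$$
The Poincaré inequality and $\mathbb E_\pi\gamma^2=-\operatorname{Cov}(U,\mathcal LU)$ give $s^2\asymp d$. By concentration, each moment of $Y$ is bounded, and $\gamma/\mathbb E_\pi\gamma\to1$ in every $L^p(\pi)$, $p<\infty$, as $d\to\infty$.

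## 3 Relaxation Time of the Bounce Chain

**Theorem 1.** *Under Assumption 1, $P$ is reversible for $\beta$, and*
$$|\langle h,Ph\rangle_\beta|\le\|h\|_\beta^2-\mathcal D(h).\tag{5}$$
*In stationarity, the function $I=U-e$ satisfies*
$$\mathbb E\,(I(z_k)-I(z_0))^2\le Ck/d\qquad\text{for all }k\ge1.$$

Thus $U$, whose standard deviation is of order $\sqrt d$, moves by only $O(1)$ in $d$ bounces.

*Proof.* If $z_0\sim\beta$, the state just after the bounce has law $\Lambda^{-1}r_-\mu$. Its line has the same law as under $\omega$, and its height $E_-$ is an independent $\mathrm{Exp}(1)$ variable. The particle descends to the bottom without an event, and then climbs to an independent $\mathrm{Exp}(1)$ height $E_+$.

Replacing $(\ell,E_-,E_+)$ by $(\ell^*,E_+,E_-)$, where $\ell^*=(y,-v)$, preserves this law and exchanges $z_0$ and $z_1$. This proves reversibility. With $F=\mathbb E_\omega[h\mid\ell]$, conditional independence gives $\langle h,Ph\rangle=\mathbb E[F(\ell)F(\ell^*)]$. Now (5) follows from Cauchy–Schwarz.

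At the bottom, $I=W$. Also $\dot I=1-w\cdot Hv/\gamma^2$. By (3) and a Gaussian moment computation,
$$\mathcal E(I)\le2\|I-W\|_\omega^2\le8\|\dot I\|_\omega^2\le \frac C{\sqrt d}\,\mathbb E_\pi\frac{(\gamma^2-\Delta U)^2+d}{\gamma^3}.$$
The set $\{\gamma^2\ge d/4\}$ contributes at most $C/d$. Its complement has probability at most $\exp(-cd)$. Moreover $\mathbb E_\pi\gamma^{-6}\le2$ for large $d$, because $\gamma\ge|x|$ and $\pi\le(\kappa/2\pi)^{d/2}$. Hence $\mathcal E(I)\le C/d$. Finally, $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, so $\mathbb E(I(z_k)-I(z_0))^2\le2k\,\mathcal E(I)$. ∎

Since $\operatorname{Var}_\beta I\ge cd$, we obtain $\mathrm{Gap}\le Cd^{-2}$. The next theorem shows that nothing is slower.

**Theorem 2.** *For every target satisfying Assumption 1,*
$$c\,d^{-2}\le\mathrm{Gap}\le C\,d^{-2}.$$

For the sharp constant, consider a sequence of targets with $d\to\infty$ and $\kappa$ fixed.

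**Assumption 2.** $\|H(x)-H(x')\|_F\le L|x-x'|$ with $L$ independent of $d$, and under $\pi$ the variable $Y$ converges in law to $\psi_1$.

Under this assumption, constants may also depend on $L$. Let $\mathsf H_j$ be the orthonormal Hermite polynomials, and set
$$N=\frac{\operatorname{Var}_\pi(U)\,(\mathbb E_\pi\operatorname{tr}H)^2}{2\,\mathbb E_\pi\operatorname{tr}(H^2)}\asymp d^2 .$$

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

1. *$N\cdot\mathrm{Gap}\to1$.*
2. *For fixed $j\ge0$ and large $d$, the $(j+1)$-th largest point of the spectrum of $P$ is a simple eigenvalue $1-(j+o(1))/N$. Its eigenfunction is $\mathsf H_j(Y)+o(1)$ in $L^2(\beta)$.*
3. *In stationarity, the finite-dimensional laws of $Y(x_{\lfloor Nt\rfloor})$ converge to those of the stationary solution of $d\mathsf Y_t=-\mathsf Y_t\,dt+\sqrt2\,dB_t$.*

Theorems 2 and 3 are proved in the Appendix.

### 3.1 Variance of the estimator

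Expectations under $\pi$ are estimated along the whole path. Start at an event with $z_0\sim\beta$, let $T_k$ be the time of the $k$-th subsequent event, and set $\hat f_k=T_k^{-1}\int_0^{T_k}f(x(t))\,dt$.

**Corollary 4.** *Under Assumption 1, for $f\in L^2(\pi)$, the variable $\sqrt k(\hat f_k-\mathbb E_\pi f)$ converges in law to $\mathcal N(0,\sigma^2(f))$ as $k\to\infty$, and*
$$\sigma^2(f)\le Cd^2\operatorname{Var}_\pi f,\qquad\sigma^2(U)\ge cd^2\operatorname{Var}_\pi U .$$
*If Assumption 2 also holds, then uniformly over $f$ with $\operatorname{Var}_\pi f=1$,*
$$\frac{\sigma^2(f)}{2N}=\sum_{j\ge1}\frac{(\mathbb E_\pi[f\,\mathsf H_j(Y)])^2}{j}+o(1).$$

*Proof.* Take $f$ centred with unit variance, and let $\Theta_k=\Lambda\int_{T_{k-1}}^{T_k}f\,dt$. By the second description of $\omega$, the mean occupation measure of one flight is $\mu/\Lambda$. So $\mathbb E\Theta_1=0$ and $\mathbb ET_1=1/\Lambda$.

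On a half-line put $K(t)=\int_0^tf(y+t'v)\,dt'$. The weight $\exp(-E(|t|))$ is $|v|^2$-strongly log-concave. Its Poincaré inequality, applied to the odd extension of $K$, gives
$$\mathbb E_\omega[K^2\mid\ell]=2\int_0^\infty Kf\exp(-E)\,dt\le\frac2{|v|}\int_0^\infty f^2\exp(-E)\,dt .$$
Hence $\mathbb E\Theta_1^2\le C\Lambda\,\mathbb E_\mu[f^2/|v|]\le C$. The same bound holds with $|f|$ in place of $f$.

By reversal, $\theta(z)=\mathbb E[\Theta_1\mid z_0=z]=\mathbb E[\Theta_1\mid z_1=z]$. Since $P$ has a gap, the ergodic theorem and the Markov chain central limit theorem apply to $(z_{k-1},z_k)$. They give
$$\sigma^2(f)=\mathbb E\Theta_1^2+2\langle\theta,(1-P)^{-1}\theta\rangle_\beta .$$
Theorem 2 now gives the upper bound.

During a flight, $Y$ varies by at most $(E_-+E_+)/s$. So for every polynomial $\phi$, we have $\langle\theta,\phi(Y)\rangle_\beta=\mathbb E_\pi[f\phi(Y)]+o(1)$, uniformly in $f$. For $f=Y$ this yields $\langle\theta,I/s\rangle\to1$, and therefore $\sigma^2(Y)\ge2\langle\theta,I\rangle^2/\mathcal E(I)\ge cd^2$.

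For the last claim, expand $\theta$ along the first $J$ nonconstant eigenfunctions of Theorem 3. The rest of the spectrum contributes $O(N/J)$. Let $d\to\infty$ and then $J\to\infty$. ∎

## 4 Examples

**Example 1** (isotropic Gaussian). Here $N=d^2/4$, and the obstruction is explicit for every $d\ge2$. Let $J=U-e|x|^2/d$ and $\zeta=|v|^2/d-1$. Then $J=W-\zeta E$ exactly. The variables $W\sim\mathrm{Gamma}((d-1)/2)$, $|v|^2\sim\chi^2_{d+1}$ and $E_\pm$ are independent. So $\mathcal E(J)=(2d+3)/d^2$ and $\operatorname{Var}J\ge(d-1)/2$, which gives
$$\mathrm{Gap}\le\frac{4d+6}{d^2(d-1)}.$$
For $d=100$, the relaxation time exceeds 2400 bounces. The quantity conserved by BPS is $W=U|w|^2/(a^2+|w|^2)$. GBPS changes it only through the length of $w$, whose relative fluctuation is of order $d^{-1/2}$.

**Example 2** (Gaussian and product targets). For a Gaussian with precision $H$ satisfying Assumption 1, Assumption 2 holds and
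$$N=\frac{d\,(\operatorname{tr}H)^2}{4\operatorname{tr}(H^2)}\le\frac{d^2}4 ,$$
with equality only in the isotropic case. Within this class, perfect preconditioning gives the *longest* asymptotic relaxation time. For $U=\sum_iu(x_i)$ with $1\le u''\le\kappa$ and $u'''$ bounded, Theorem 3 applies with $N=d^2\operatorname{Var}(u)(\mathbb Eu'')^2/(2\mathbb E[u''^2])$.

**Example 3** (Bayesian logistic model). With a standard Gaussian prior and a design matrix of operator norm at most $b$, Assumption 1 holds after centring, with $\kappa=1+b^2/4$. For fixed $b$ and any responses, GBPS with exact gradients needs order $d^2$ bounces per effective sample of the log-posterior.

## 5 Conclusion

The randomization in GBPS turns an exact conservation law into an approximate one, which is present on every well-conditioned log-concave target. The price of having no refreshment rate to tune is a factor of order at least $d$ in worst-case cost. By Corollary 4, the leading cost falls on observables correlated with functions of $U$, so diagnostics should include the log-density. The invariant relies on keeping $|a|$ at bounces. Forward event-chain methods redraw $|a|$, and on the standard Gaussian their log-density moves on the scale of $d$ events [9].

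We have not tracked the dependence on $\kappa$, nor treated subsampling. All rates are per event, and we make no claim of exponential convergence in physical time.

## 6 Appendix

We consider any sequence of targets satisfying Assumption 1 with $d\to\infty$, and suppress the index. Let $\Pi$ be the projection onto $n^\perp$, and put $H_\perp=\Pi H\Pi$ and $\tau=\operatorname{tr}H_\perp\in[d-1,\kappa d]$. Define the shells
$$S=\{d/(16\kappa)\le U\le2\kappa d\},\qquad S'=\{d/(32\kappa)\le U\le4\kappa d\}.$$
Then $\beta(S)\to1$. On $S'$ we have $\gamma\asymp\sqrt d$, so $\beta$ and $\nu$ are comparable there. Fix a smooth function $\vartheta$ of $U/d$ with $1_S\le\vartheta\le1_{S'}$. It satisfies $|\nabla\vartheta|\le Cd^{-1/2}$.

The key test function is $Z_0=(d+1-|w|^2)/2$. Whatever $H$ is, $Z=Z_0$ satisfies
$$Z\text{ is even in }w,\qquad\mathbb E_wZ=1,\qquad\mathbb E_w[Z\,w\cdot Hw]=0.\tag{6}$$
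Also $\dot Z_0=\dot e$, and $Z_0=O(\sqrt d)$ in every $L^p$.

Call a sequence $h\in L^2(\beta)$ *slow* if $\|h\|_\beta\le1$ and $d\,\mathcal D(h)\to0$. Write $F=\mathbb E_\omega[h\mid\ell]$ and $\delta=\|h-F\|_\omega=\mathcal D(h)^{1/2}$.

**Lemma 1.** *If $h$ is slow, then $\|h1_{S^c}\|_\beta\to0$ and $\lim_{\varepsilon\to0}\limsup_d\|h1_{\{e\notin[\varepsilon,1/\varepsilon]\}}\|_\beta=0$.*

*Proof.* The measures $M=h^2\omega$ and $M'=F^2\omega$ differ by at most $2\delta$ on every set. Fix $\varepsilon>0$, and let
$$\mathcal H=\{\varepsilon\le E\le1/\varepsilon\},\qquad\mathcal W=\{\,|\,|w|^2/d-1|\le d^{-1/4}\}.$$
The two descriptions of $\omega$ give $M'(\mathcal H^c)\le2\varepsilon$ and $M(\mathcal W^c)\to0$. By (1),
$$E/\kappa\le Ua^2/|v|^2\le\kappa E.\tag{7}$$
In Steps 1 and 2, constants may depend on $\varepsilon$.

*Step 1: there is $B\ge1$ with $M(\mathcal H\cap\{e\ge Bd\})\to0$.* On the part of this set in $\mathcal W$, we have $|v|^2\le2a^2$. Then $U\ge E$ and (7) give $\varepsilon\le U\le2\kappa/\varepsilon$. So it suffices to show $M(\mathcal A\cap\mathcal W)\to0$ for $\mathcal A=\{e\ge Bd,\ \gamma_1\le\gamma\le\gamma_2\}$, where $\gamma_1,\gamma_2>0$ are fixed.

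Let $t=\gamma_1/(4\kappa)$, and let $\Sigma(x,v)=(x',v)$ with $x'=x-tv/|v|$. This bijection preserves lines and Lebesgue measure. On $\mathcal A\cap\mathcal W$ it lowers $U$, and it lowers $r$ by at most $\kappa t|v|\le r/2$. Hence
$$M'(\mathcal A\cap\mathcal W\cap\Sigma^{-1}\mathcal W^c)\le2M'(\mathcal W^c)\to0.$$
It remains to show that the conditional probability of $\mathcal W\cap\Sigma^{-1}\mathcal W$ given $(x,e)$ tends to zero uniformly on $\mathcal A$.

On this event, let primes denote values at $x'$. Set $x''=x-tn-tw/a$ and $\gamma_0=\gamma(x-tn)\in[\gamma_1/2,2\gamma_2]$. Then
$$|x'-x''|=O(d/a^2),\qquad a'/\gamma'=(a/\gamma_0)\,(1+O(B^{-1/2})).$$
Projecting $v=a'n'+w'$ onto $n^\perp$ gives $w-(a'/\gamma')\Pi\nabla U(x')=\Pi w'$, and all three terms are $O(\sqrt d)$. Therefore
$$\Phi(w):=w-\frac a{\gamma_0}\Pi\nabla U(x'')\quad\text{satisfies}\quad|\Phi(w)|\le\sqrt d\,\bigl(1+O(B^{-1/2})+o(1)\bigr).$$
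But $\Phi$ is the gradient on $n^\perp$ of $|w|^2/2+a^2U(x'')/(t\gamma_0)$, which is $(1+t/\gamma_0)$-strongly convex. For large $B$, this confines $w$ to a ball of radius $(1-c)\sqrt d$ determined by $(x,e)$. A ball of given radius has the largest Gaussian measure when it is centred [15], and that measure tends to zero.

*Step 2: the complement of $S$.* Choose smooth functions as follows.

- $b(u)=u$ for $u\le1/(16\kappa)$, and $b=-1$ on $[2\kappa,\infty)$. Also $b=0$ on $[1/(8\kappa),\kappa]$, with $b\ge0$ to the left of this interval and $b\le0$ to its right.
- $\sigma_1\in[0,1]$ vanishes near $0$ and equals $1$ on $[\varepsilon/(4\kappa),\infty)$.
- $\sigma_2\in[0,1]$ equals $1$ on $[0,B]$ and vanishes on $[2B,\infty)$.

Put $\chi=b(U/d)\,\sigma_1(Ue/d)\,\sigma_2(e/d)$. Then $|\chi|\le C$, $|\partial_U\chi|\le C/d$ and $|\chi|+|\partial_e\chi|\le CU/d$. For $g=\chi Z_0$, (2) gives
$$G:=\dot g-g=(\partial_U\chi-\chi)Z_0+(\chi+Z_0\,\partial_e\chi)\,\dot e .$$
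Since $|\dot e|\le C|v|^2/U$, we have $|G|\le C(1+|Z_0|)(1+|v|^2/d)1_{\{e\le2Bd\}}$. In particular $\mathbb E_wG^2\le Cd$. By (6) and the bounds $d/(4\kappa U)\le\tau/\gamma^2\le\kappa d/(2U)$,
$$\mathbb E_wG=\partial_U\chi+(\tau/\gamma^2-1)\chi\ \ge\ c\,1_{S^c}\,\sigma_1\sigma_2-C/d .$$

The set $\Omega=\{|v|^2\le(4B+2)d\}$ is a union of lines, so $\mathbb E_\omega[F^2G1_\Omega]=0$ by (3). On $\Omega$ we have $|G|\le Cd$. Writing $h^2-F^2=2h(h-F)-(h-F)^2$, we get
$$\mathbb E_\omega[h^2G1_\Omega]\le C\sqrt d\,\delta+Cd\,\delta^2\to0 .$$
Outside $\Omega$, $G\ne0$ forces $|w|^2>2d$, so that contribution also tends to zero. Thus $M(S^c\cap\{\sigma_1\sigma_2=1\})\to0$.

By (7), $\sigma_1=1$ on $\mathcal H\cap\mathcal W$. Together with Step 1, this gives $\limsup M(S^c)\le2\varepsilon$, and $\varepsilon$ is arbitrary.

*Step 3.* On $S\cap\mathcal H\cap\mathcal W$, (7) gives $a^2=o(|v|^2)$. Hence $|v|^2\asymp d$ and $cE\le e\le CE$, with constants depending only on $\kappa$. So $\limsup M(e\notin[c\varepsilon,C/\varepsilon])\le2\varepsilon$. ∎

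**Lemma 2.** *Let $\xi(x,e)\in\mathbb R^d$ and $\eta(x,e)\in\mathbb R$ belong to $H^1(\nu)$ and be supported in $S'\times[\varepsilon,1/\varepsilon]$. Let $Z$ be a polynomial in $w$, smooth in $x$, satisfying (6). Put*
$$g=(\xi\cdot n)Z+a\,w\cdot\xi+\eta(1-Z),\qquad G=\dot g-g .$$
*Then for $\|h\|_\beta\le1$, with unmarked norms in $L^2(\nu)$,*
$$\Bigl|\mathbb E_\nu\Bigl[h\Bigl(\operatorname{div}_\pi\xi+(\partial_e-1)\frac{\tau\eta}\gamma\Bigr)\Bigr]\Bigr|\le(\mathbb E_\pi\gamma)\,\delta\,\|G\|_\omega+\frac{C_\varepsilon}{\sqrt d}(\|\xi\|+\|\partial_e\xi\|).\tag{8}$$
*For $Z=Z_0$,*
$$\|G\|_\omega\le C_\varepsilon\sqrt d\,(\|\xi\|+\|\partial_e\xi\|+\|\eta\|+\|\partial_e\eta\|)+C_\varepsilon(\|\nabla\xi\|+\|\nabla\eta\|).\tag{9}$$

*Proof.* By density we may take $h,\xi,\eta$ smooth. We have $\dot h=v\cdot\nabla h/r+\dot e\,\partial_eh$. Using (6),
$$\gamma\,\mathbb E_w[g\dot h]=\xi\cdot\nabla h+\frac{\tau\eta+2e\,\Pi\xi\cdot Hn}{\gamma}\,\partial_eh .$$
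Applying (3) to $hg$ gives $\mathbb E_\omega[hG]=-\mathbb E_\omega[g\dot h]$. Integrating by parts under $\nu$,
$$(\mathbb E_\pi\gamma)\,\mathbb E_\omega[hG]=\mathbb E_\nu\Bigl[h\Bigl(\operatorname{div}_\pi\xi+(\partial_e-1)\frac{\tau\eta+2e\,\Pi\xi\cdot Hn}\gamma\Bigr)\Bigr].$$
By (3) again, $\mathbb E_\omega[hG]=\mathbb E_\omega[(h-F)G]$. This proves (8).

For (9), fix $(x,e)$ in the support and measure sizes in $L^p$ with respect to $w$. Then $\dot e=O(1)$, and a scalar field $k$ satisfies $\dot k=O(d^{-1/2}|\nabla k|+|\partial_ek|)$. Since $|\nabla(\xi\cdot n)|\le|\nabla\xi|+\kappa|\xi|/\gamma$, this bounds the terms containing $Z_0$.

The remaining term is $a\,w\cdot\xi=a\,v\cdot\xi-2e\,\xi\cdot n$. As $v\cdot(\nabla\xi)v=O(\sqrt d\,|\nabla\xi|)$, it contributes $O(|\xi|+|\partial_e\xi|+|\nabla\xi|)$ to $G$. ∎

**Lemma 3.** *If $h$ is slow and $\bar h(x)=\mathbb E_\nu[h1_S\mid x]$, then $\|h-\bar h\|_\beta\to0$.*

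*Proof.* Norms are in $L^2(\nu)$. Let $f=h1_S-\bar h$. Let $\mathcal M=\partial_e^2-\partial_e$, with a Neumann condition at $0$. The operator $-\mathcal M$ has spectral gap $1/4$ in $L^2(\mathrm{Exp}(1))$. By Lax–Milgram there is $u$ with $\mathbb E_\nu[u\mid x]=0$ and
$$-\mathcal Lu-\tau\mathcal Mu=d\,f .$$
Test this equation with $u$ and with spectral truncations of $-\mathcal Mu$. Since $\tau\asymp d$ depends only on $x$, we get
$$\|\partial_eu\|+\|\partial_e^2u\|+d^{-1/2}(\|\nabla u\|+\|\nabla\partial_eu\|)\le C\|f\|.$$
The equation and (4) then give $\|\nabla^2u\|\le Cd\|f\|$. The Neumann condition and the classical Hardy inequality give $\|\partial_eu/e\|\le C\|f\|$.

Take a smooth $\varrho(e)\in[0,1]$, equal to $1$ on $[\varepsilon,1/\varepsilon]$ and supported in $[\varepsilon/2,2/\varepsilon]$, with $|\varrho'|\le C/e$. Let $\xi=\vartheta\varrho\nabla u/d$ and $\eta=\vartheta\varrho\gamma\,\partial_eu/d$. By (9), $\|G\|_\omega\le C_\varepsilon\|f\|$. Moreover
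$$\operatorname{div}_\pi\xi+(\partial_e-1)\frac{\tau\eta}\gamma=-\varrho f+\frac{\varrho\,\nabla\vartheta\cdot\nabla u}d+\frac\tau d\,\vartheta\varrho'\,\partial_eu .$$
Since $\mathbb E_\nu[hf]=\|f\|^2$, inequality (8) yields
$$\|f\|\le C\|h1_{\{e\notin[\varepsilon,1/\varepsilon]\}}\|_\beta+C_\varepsilon(\sqrt d\,\delta+1/d),$$
where the first constant does not depend on $\varepsilon$. Lemma 1 concludes the proof. ∎

Now fix $\varrho\in C_c^\infty(0,\infty)$ with $\mathbb E_\nu\varrho=1$. For a field $\xi(x)\in H^1(\pi)$, apply (8) to $\vartheta\varrho\xi$ with $\eta=0$. By Lemma 3 and (4), every slow $h$ satisfies
$$|\mathbb E_\pi[\bar h\operatorname{div}_\pi\xi]|\le(\mathbb E_\pi\gamma)\,\delta\,\|G\|_\omega+o(1)\|\xi\|_{H^1(\pi)}.\tag{10}$$

**Proof of Theorem 2.** The upper bound was proved after Theorem 1. Suppose the lower bound fails for every choice of $c$ and $d_0$. By (5), there is then a sequence of targets with $d\to\infty$, and centred unit vectors $h$, such that $d^2\mathcal D(h)\to0$.

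Solve $\mathcal Lu=\bar h-\mathbb E_\pi\bar h$ and take $\xi=\nabla u$. By (4), $\|\xi\|_{H^1}\le C$. With $Z=Z_0$, (9) and (10) give
$$\operatorname{Var}_\pi\bar h\le Cd\,\delta+o(1)\to0.$$
By Lemma 3 and $\beta(S)\to1$, $h$ is within $o(1)$ of a constant in $L^2(\beta)$. This is a contradiction. ∎

From now on Assumption 2 holds. It implies $\|\nabla^3U\|_F+|\nabla\Delta U|\le C\sqrt d$. By concentration, $\Delta U$ and $\|H\|_F^2$, divided by their means, tend to $1$ in probability. Note also that $\tau=\Delta U+O(1)$ and $\|H_\perp\|_F^2=\|H\|_F^2+O(1)$.

**Lemma 4.** *Let $J=U-e\gamma^2/\Delta U$. For a polynomial $\phi$, let $h=\phi((J-\mathbb E_\pi U)/s)$. Then $\|h-\phi(Y)\|_\beta\to0$ and $N\mathcal E(h)\to\int\phi'^2\,d\psi_1$.*

*Proof.* Orders of magnitude hold in every $L^p(\omega)$, $p<\infty$, unless stated otherwise. The first claim follows from $J-U=O(1)$.

Put $\zeta=v\cdot Hv/\Delta U-1=O(d^{-1/2})$. The Gaussian polynomials $\nabla^3U(v,v,v)$ and $v\cdot\nabla\Delta U$ are $O(\sqrt d)$, so $r\dot\zeta=O(d^{-1/2})$. By (1), $E/r=O(d^{-1/2})$. Since $J=U-r^2/(2\Delta U)$,
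$$(J+\zeta E)^{\textstyle\cdot}=\frac{r\,v\cdot\nabla\Delta U}{2(\Delta U)^2}+E\dot\zeta=O(1/d).$$
Thus $J=W-\zeta E+O(1/d)$ by (3).

Next, $\|\dot\zeta\|_{L^1(\omega)}\le\Lambda^{-1}\mathbb E_\mu|v\cdot\nabla_x\zeta|\le C/d$. So at both ends of a flight, $\zeta$ is within $O(1/d)$ in $L^1$ of its value at the bottom. By interpolation, both end values equal $\bar\zeta=\mathbb E_\omega[\zeta\mid\ell]$ up to $o(d^{-1/2})$ in every $L^p$. Therefore
$$J(z_1)-J(z_0)=-\bar\zeta\,(E_+-E_-)+o(d^{-1/2}).$$
Expand $\phi$ around $(W-\mathbb E_\pi U)/s$. The heights are independent of $\ell$, and $\mathbb E(E_+-E_-)^2=2$. This gives
$$\mathcal E(h)=s^{-2}\,\mathbb E_\omega[\phi'(Y)^2\zeta^2]+o(d^{-2}).$$
Finally, $\mathbb E_\omega[\zeta^2\mid x]=(2\|H\|_F^2+O(1))/(\Delta U)^2$. Its ratio to $s^2/N$ is bounded and tends to $1$ in probability. ∎

**Lemma 5.** *Suppose $\|h\|_\beta\le1$ and $\limsup N\mathcal D(h)<A^2$, where $0<A<\infty$. Along a subsequence there is $\varphi\in L^2(\psi_1)$ with $\int\varphi'^2d\psi_1\le A^2$ such that, for every polynomial $\phi$,*
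$$\|h-\phi(Y)\|_\beta\to\|\varphi-\phi\|_{L^2(\psi_1)}.$$

*Proof.* Unmarked norms and inner products are in $L^2(\pi)$, and constants may depend on $A$. Put $m=\vartheta\nabla U/s$, so that $|m|+|\nabla m|\le C$.

*Step 1: for fields $\xi$ bounded in $H^1(\pi)$,*
$$|\langle\bar h,\operatorname{div}_\pi\xi\rangle|\le A\|\xi\cdot m\|+o(1).\tag{11}$$
In (10) take
$$Z=1-\alpha\,(w\cdot Hw-\tau),\qquad\alpha=\frac{\tau}{2\|H_\perp\|_F^2}.$$
This satisfies (6), and $\mathbb E_wZ^2=1+\tau^2/(2\|H_\perp\|_F^2)$.

On the support we have $\alpha=O(1)$, $|\nabla\alpha|=O(d^{-1/2})$ and $|\nabla\tau|=O(\sqrt d)$. Also
$$v\cdot\nabla_x(w\cdot Hw)=\nabla^3U(v,w,w)-\frac2\gamma\bigl[(w\cdot Hv)(w\cdot Hn)+a\,w\cdot H\Pi Hv\bigr]=O(\sqrt d)$$
in every $L^p$ with respect to $w$. Hence $\dot Z=O(1)$. Since $\dot e=\tau/\gamma^2+O(d^{-1/2})$, the estimates used for (9) give
$$G=\vartheta\,(\xi\cdot n)\,Z\,(\varrho'\tau/\gamma^2-\varrho)+O(|\xi|+|\nabla\xi|).$$

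The ratios $\tau/\gamma^2$, $\mathbb E_\pi\gamma/\gamma$ and $s^2\mathbb E_wZ^2/N$ are bounded on $S'$ and tend to $1$ in probability. The log-Sobolev inequality makes $|\xi|^2$ uniformly integrable. Thus
$$(\mathbb E_\pi\gamma)^2\|G\|_\omega^2=N\bigl(\|\xi\cdot m\|^2\,\mathbb E_\nu(\varrho'-\varrho)^2+o(1)\bigr).$$
The function $\varrho(e)=e$ vanishes at $0$ and has $\mathbb E_\nu\varrho=\mathbb E_\nu(\varrho'-\varrho)^2=1$. A sufficiently close compactly supported approximation in $H^1$ proves (11).

*Step 2: a divergence equation.* Let $f(x)$ be centred and supported in $S$, with $\|f\|\le1$. Let $p$ be the density of $U$ under $\pi$, and put $q(u)=\mathbb E_\pi[f1_{\{U\le u\}}]/p(u)$. Then $q(U)$ is supported in $S$. We claim that, uniformly in $f$,
$$|\langle\bar h,f\rangle|\le A\|q(U)\|/s+o(1).\tag{12}$$
Since $\|\bar h\|\le C$, we may assume $\|q(U)\|\le Cs$.

The level sets of $U$ in $S$ have principal curvatures at least $c/\sqrt d$, hence Ricci curvature at least $c'>0$. By Lichnerowicz's theorem [14], their surface measures have spectral gap at least $c'$. The law of $x$ given $U$ has surface density proportional to $1/\gamma$, which by (1) varies by a factor at most $\sqrt\kappa$. Therefore, on $S$,
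$$\operatorname{Var}(k\mid U)\le C\,\mathbb E[\,|\Pi\nabla k|^2\mid U]\qquad\text{for smooth }k.\tag{13}$$

Let $\xi_1=q(U)\nabla U/\gamma^2$. Then $\operatorname{div}_\pi\xi_1=q'(U)+q(U)R$, where $R=(\Delta U-2n\cdot Hn)/\gamma^2-1$. Integration by parts against functions of $U$ shows that $\mathbb E[\operatorname{div}_\pi\xi_1\mid U]=\mathbb E[f\mid U]$. Hence
$$f-\operatorname{div}_\pi\xi_1=f-\mathbb E[f\mid U]-q(U)\,(R-\mathbb E[R\mid U]).$$
On $S$ we have $|\nabla R|\le Cd^{-1/2}$, so by (13) this function has norm at most $C$. It is also centred given $U$. By (13) and the Riesz representation theorem, it equals $\operatorname{div}_\pi\xi_2$ weakly, for some $\xi_2\perp n$ with $\|\xi_2\|\le C$. Thus $\xi_0=\xi_1+\xi_2$ satisfies
$$\operatorname{div}_\pi\xi_0=f,\qquad\|\xi_0\|\le C,\qquad\xi_0\cdot m=q(U)/s .$$

We now smooth $\xi_0$. For $\lambda\in(0,1)$, define $\xi\in H^1(\pi)$ by
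$$\langle\xi,\Xi\rangle+\lambda\langle\nabla\xi,\nabla\Xi\rangle+\lambda\langle H\xi,\Xi\rangle=\langle\xi_0,\Xi\rangle\qquad\text{for all fields }\Xi\in H^1(\pi).$$
We use three choices of $\Xi$.

- Taking $\Xi=\xi$ gives $\|\xi\|^2+\lambda\|\nabla\xi\|^2\le C$.
- Taking gradients and using $\nabla\mathcal L=(\mathcal L-H)\nabla$ gives $\operatorname{div}_\pi\xi=f_\lambda:=(1-\lambda\mathcal L)^{-1}f$.
- For $\Xi=(\xi\cdot m)m$ we have $\langle\nabla\xi,\nabla\Xi\rangle\ge-C\|\xi\|\|\nabla\xi\|$. This gives $\|\xi\cdot m\|\le\|q(U)\|/s+C\lambda^{1/4}$.

Finally, $f-f_\lambda=\operatorname{div}_\pi(-\lambda\nabla f_\lambda)$, where $\|\lambda\nabla f_\lambda\|\le\sqrt\lambda$ and, by (4), $\|\lambda\nabla^2f_\lambda\|\le1$. Apply (11) to $\xi-\lambda\nabla f_\lambda$. Letting $d\to\infty$ and then $\lambda\to0$ proves (12).

*Step 3: compactness.* Consider the convex subset of $L^2(\pi|_S)$ given by
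$$\{\tilde\varphi(Y)1_S:\ \|\tilde\varphi'(Y)1_S\|\le A\}.$$
Its support function at a centred $f$ is $A\|q(U)\|/s$, and it is infinite at any other $f$. By (12) and Hahn–Banach, there are functions $\varphi_d$ with
$$\|\bar h-\varphi_d(Y)1_S\|\to0,\qquad\|\varphi_d'(Y)1_S\|\le A.$$
Extend $\varphi_d$ by constants outside the interval $Y(S)$. These intervals exhaust $\mathbb R$.

Let $V(u)=\operatorname{vol}\{U\le u\}$, which is log-concave by Brunn–Minkowski. Let $\tilde p$ be the density of $Y+E'/s$, where $E'$ is an independent $\mathrm{Exp}(1)$ variable. In the variable $u=\mathbb E_\pi U+sy$, it is proportional to $V(u)\exp(-u)$. So $\tilde p$ is log-concave, and it converges weakly to $\psi_1$. Consequently $\log\tilde p$ and its derivative converge locally uniformly.

The density of $Y$ is $(V'/V)\,\tilde p$. The factor $V'/V=1+(\log\tilde p)'/s$ tends to $1$ locally uniformly. It is also bounded above and below on $S$: the divergence theorem and $U\le x\cdot\nabla U\le2\kappa U$ give $d/(2\kappa u)\le V'/V\le d/u$.

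Thus $\varphi_d$ is bounded in $H^1_{\rm loc}$. Along a subsequence it converges locally uniformly to some $\varphi\in L^2(\psi_1)$ with $\int\varphi'^2d\psi_1\le A^2$. For fixed $y_0>0$ and large $d$, we have $-(\log\tilde p)'\ge y_0/2$ on $[y_0,\infty)$. Integration by parts, as in (3), gives
$$\int_{y_0}^\infty(\varphi_d-\varphi_d(y_0))^2\,\tilde p\le\frac{16}{y_0^2}\int\varphi_d'^2\,\tilde p\le\frac C{y_0^2}.$$
The same bound for $\varphi$ and $\psi_1$ shows that $\varphi(y_0)^2\psi_1([y_0,\infty))\to0$ as $y_0\to\infty$. The left tail is treated identically.

Hence no $L^2$ mass escapes to infinity, and $\varphi_d(Y)^21_S$ is uniformly integrable. We may therefore replace $\pi$ by $\beta$, and Lemma 3 finishes the proof. ∎

**Proof of Theorem 3.** Let $\lambda_0\le\lambda_1\le\cdots$ be the min–max values of $N(1-P)$. Those of the form $\int\varphi'^2d\psi_1$ are $0,1,2,\dots$, with eigenfunctions $\mathsf H_j$. Lemma 4, applied to polynomials of degree at most $j$, gives $\limsup\lambda_j\le j$.

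Conversely, take $j+1$ orthonormal functions whose unit linear combinations satisfy $\limsup N\mathcal E<A^2$. By (5), $\mathcal D\le\mathcal E$. Lemma 5 then gives orthonormal limits whose unit combinations satisfy $\int\varphi'^2d\psi_1\le A^2$. Hence $A^2\ge j$. This applies along any subsequence, so $\lambda_j\to j$.

Since the limits are distinct, $\lambda_j$ is eventually a simple eigenvalue below the essential spectrum. By induction on $j$, any limit of its normalized eigenfunction is a unit vector orthogonal to $\mathsf H_0,\dots,\mathsf H_{j-1}$, with energy at most $j$. It is therefore $\pm\mathsf H_j$. This proves part 2.

By (5), $\inf\mathcal D\le\mathrm{Gap}\le\lambda_1/N$, where the infimum is over centred unit vectors. Lemma 5 and the Gaussian Poincaré inequality give $\liminf N\inf\mathcal D\ge1$. This proves part 1.

Part 2 gives $\|P^{\lfloor Nt\rfloor}\mathsf H_j(Y)-\exp(-jt)\mathsf H_j(Y)\|_\beta\to0$. Let $Q_t$ be the Ornstein–Uhlenbeck semigroup. By polynomial approximation in $L^2(\psi_1)$,
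$$\|P^{\lfloor Nt\rfloor}\phi(Y)-(Q_t\phi)(Y)\|_\beta\to0$$
for every bounded continuous $\phi$. Iterating with the Markov property proves part 3. ∎
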